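# Helical Sampling of Trigonometric Polynomials and the Classification of Near-Minimal Optimal Sensor Arrangements in 2-D

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trigonometric polynomial with an $m\times n$ block of frequencies ($m,n\ge2$) is to be estimated from $N$ samples in white noise. For $mn\le N<mn+\max(m,n)$, we determine all sensor arrangements that minimize the mean-squared error (MSE). Up to symmetries, they are grids with translated rows and *helical arrangements*, an explicit class that supplies optimal arrangements for every $N\ge mn$. If $N=mn+r$ with $0<r<\min(m,n)$, there are exactly $2\tau(r)$ optimal arrangements up to translation, where $\tau$ counts positive divisors, and all are lattices. Some bound on $N$ is necessary: with $(3m+1)\lceil n/2\rceil$ sensors, we construct optimal arrangements that cannot be obtained from any grid by line translations followed by an integer linear map.**

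***Index Terms*—Bandlimited signals, cubature, lattice rules, nonuniform sampling, paraunitary matrices, sensor networks, tight frames.**

## I. Introduction

The accuracy with which a sensor network recovers a bandlimited field depends on where its sensors are. A designer who must respect constraints on placement needs to know which arrangements attain the least possible error. We study this question for periodic 2-D fields with $D=mn$ unknown Fourier coefficients, when the number $N$ of sensors is close to the minimum $D$.

Deshpande, Sarma, and Goyal [1, Theorem 3] gave a sufficient condition, extending work of Sugiyama and Ogawa [2]. Their *generalized regular arrangements* are obtained from an $N_1\times N_2$ grid with $N_1\ge m$ and $N_2\ge n$ by translating its lines independently and applying a suitable integer matrix. They noted that a characterization of the optimal arrangements was lacking, and they asked about the values $D<N<2D$ that their construction misses.

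We give a condition that is sufficient for every $N\ge D$ and is also necessary for $N<D+\max(m,n)$. In that range it therefore accounts for all the arrangements of [1] and for every other optimal arrangement. These include continuous families at sizes not reached in [1]. It also reveals a rigidity phenomenon: modulo translation, there is a continuum of optimal arrangements at $N=D$ and at $N=D+\min(m,n)$, but only finitely many at each size in between. Finally, we show that arrangements of a different, curved kind exist at $N\approx3D/2$.

The closest earlier classification concerns $N=D$. That case amounts to describing periodic orthogonal bases of exponentials on a square, and it follows from the work of Jorgensen and Pedersen [3]; see [4], [5] for cubes of any dimension. It rests on pairwise orthogonality of the frame vectors, which is lost when $N>D$. Among *lattices*, optimality is decided by a standard condition on the dual lattice [6]–[8]. This condition already yields one optimal arrangement for each $N\ge D$, so we do not claim mere existence as new. Our necessity result assumes no group structure. Related problems include minimal nonlattice cubature for total trigonometric degree [9] and spherical designs with one point more than the lower bound [10]. We know of no earlier classification for the present problem with $N>D$.

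Sections II and III reduce optimality to a system of moment equations. Section IV contains the classification, its consequences, and the curved arrangements.

## II. Problem Formulation

We use the model of [1]. Let $\mathbb T$ be the unit circle, and identify a location $(x,y)$ in the periodic unit square with $(z,w)=(e^{j2\pi x},e^{j2\pi y})\in\mathbb T^2$. Up to a known unimodular factor, the field is

$$f(z,w)=\frac1{\sqrt D}\sum_{a=0}^{m-1}\sum_{b=0}^{n-1}\alpha_{ab}z^aw^b,\qquad D=mn.$$

In [1], $m=2M_1+1$ and $n=2M_2+1$. Parity plays no role here, and we assume only that $m,n\ge2$.

An *arrangement* is a list $X=\{(z_i,w_i)\}_{i=1}^N$ of points of $\mathbb T^2$, with repetitions allowed and order ignored. Sensor $i$ reports $f(z_i,w_i)$ plus noise. The noise terms are uncorrelated, with mean zero and common variance $\sigma^2$. Let $V$ be the $N\times D$ matrix with entries $z_i^aw_i^b/\sqrt D$. The least-squares estimate of the coefficients has

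$$\mathrm{MSE}(X)=\frac{\sigma^2}{D}\operatorname{trace}(V^*V)^{-1},$$

which we take to be infinite if $V^*V$ is singular. An arrangement of $N\ge D$ sensors is *optimal* if it minimizes the MSE among arrangements of that size. Throughout, we write

$$N=mn+r,\qquad r\ge0.$$

A *row* of $X$ is the nonempty collection of all sensors having a given value of $w$. A *lattice* is a finite subgroup of $\mathbb T^2$.

## III. Frame Review

The rows of $V$ are unit vectors. They form a *tight frame* if $V^*V=(N/D)I$.

*Theorem 1 ([11]):* If an $N\times D$ matrix $V$ has rank $D$ and unit-norm rows, then $\operatorname{trace}(V^*V)^{-1}\ge D^2/N$. Equality holds exactly when the rows form a tight frame.

For our matrix $V$, tightness means that

$$\sum_{i=1}^N z_i^aw_i^b=0\qquad\text{for }|a|<m,\ |b|<n,\ (a,b)\ne(0,0).\tag{1}$$

For every $N\ge D$, the rank-1 lattice $\{(t,t^m):t^N=1\}$ satisfies (1), because $0<|a+mb|<D$ for these pairs $(a,b)$. So the bound is always attained, and we have the criterion used in [1].

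*Corollary 2:* An arrangement of $N\ge D$ sensors is optimal if and only if (1) holds. Its MSE is then $\sigma^2D/N$.

Equivalently, the monomials $z^aw^b$ with $0\le a<m$ and $0\le b<n$ are orthonormal for the inner product

$$\langle u_1,u_2\rangle=\frac1N\sum_{i=1}^N u_1(z_i,w_i)\overline{u_2(z_i,w_i)}.$$

Translations of $\mathbb T^2$ and the reflection $z\mapsto\bar z$ preserve optimality.

## IV. Helical Sampling and Optimal MSE

### A. Classification in 2-D

Two types of arrangement occur.

*Type 1) Row Arrangements:* Take $L\ge n$ equally spaced rows. Put $m$ equally spaced sensors in each, with an arbitrary offset in each row. These arrangements appear in [1].

*Type 2) Helical Arrangements:* Choose integers $\beta,r\ge0$, and let

$$\Gamma_\beta=\{(z,w)\in\mathbb T^2:z^m=w^\beta\}.$$

Choose a polynomial

$$\Theta(z,w)=\sum_{\substack{0\le\gamma<m,\ \delta\ge0\\ \beta\gamma+m\delta=r}}c_{\gamma\delta}\,z^\gamma w^\delta\qquad\text{with }|\Theta|=1\text{ on }\Gamma_\beta.\tag{2}$$

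The associated *helical arrangement* is

$$H(\beta,\Theta)=\{(z,w)\in\Gamma_\beta:\ w^n\Theta(z,w)=1\}.$$

To see its geometry, put $g=\gcd(m,\beta)$. The group $\Gamma_\beta$ consists of $g$ parallel closed lines, each parametrized bijectively by $t\mapsto(z_0t^{\beta/g},t^{m/g})$, $t\in\mathbb T$, for a suitable $z_0$. On each line,

$$w^n\Theta=c\,t^{N/g}\tag{3}$$

with a constant $c$ that depends on the line. The modulus condition in (2) consists of the $g$ equations $|c|=1$. Each line then carries $N/g$ equally spaced sensors, so $H(\beta,\Theta)$ has exactly $N=mn+r$ points. Every $r\ge0$ occurs: take $\beta=1$ and let $\Theta$ be the monomial allowed by (2).

*Theorem 3:* Let $m,n\ge2$.

(a) Every row arrangement and every helical arrangement is optimal.

(b) Suppose that $0\le r<n$. Every optimal arrangement of $mn+r$ sensors is a row arrangement or becomes a helical arrangement with $0\le\beta\le r$ after a translation and possibly the reflection $z\mapsto\bar z$.

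Since the two axes can be interchanged, this classifies the optimal arrangements for all $D\le N<D+\max(m,n)$.

*Proof of (a):* In a row arrangement, the sum in (1) vanishes on each row if $a\ne0$. If $a=0$, it vanishes because $0<|b|<L$.

For a helical arrangement, put $\lambda=w^n\Theta$ and let $\nu$ be the Haar probability measure of $\Gamma_\beta$. Applying (3) on each line gives

$$\frac1N\sum_{i}z_i^aw_i^b=\sum_{k\in\mathbb Z}\int z^aw^b\lambda^k\,d\nu,\tag{4}$$

with at most one nonzero term on the right. A monomial has integral zero unless its exponent lies in $\mathbb Z\cdot(m,-\beta)$.

Let $(a,b)$ be as in (1). The term $k=0$ vanishes. For $k>0$, every monomial of $z^aw^b\lambda^k$ has first exponent greater than $-m$ and second exponent positive. No multiple of $(m,-\beta)$ has both properties, so these terms vanish. The terms with $k<0$ vanish by conjugation, since $|\lambda|=1$ on $\Gamma_\beta$. ■

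The proof of (b) first finds an algebraic curve associated with the sensors and then shows that it is straight. The matrix function $\Phi$ used for this is, up to normalization, the classical Schur function of a matrix-valued measure [12]. We derive all the properties that we need.

*Proof of (b):* Let $X$ satisfy (1), with $r<n$.

**Step 1: Arrangements with few rows.** Fix a sensor $(z_0,w_0)$. The polynomial $\sum_{a<m,\,b<n}(z/z_0)^a(w/w_0)^b$, summed over nonnegative indices, has squared norm $D$ and takes the value $D$ at that sensor. The multiplicity of the sensor is therefore at most $N/D<2$, so the sensors are distinct. The same argument with $\sum_{b=0}^{n-1}(w/w_0)^b$ shows that a row has at most $N/n<m+1$ sensors. Thus each row has at most $m$.

Suppose that there are $L\le2n-1$ rows. Fix $0<a<m$. The $2n-1$ equations (1) with this $a$ form a Vandermonde system for the sums of $z^a$ over the individual rows, so all these sums vanish. By Newton's identities, the elementary symmetric functions of orders $1,\dots,m-1$ of the $z$-coordinates in a row vanish. The product of these coordinates is nonzero. Hence the row has exactly $m$ sensors, and they are equally spaced.

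Now (1) with $a=0$ shows that the elementary symmetric functions $e_1,\dots,e_{n-1}$ of the $L$ row coordinates vanish. These coordinates are unimodular, so $e_{L-k}=e_L\overline{e_k}$. As $L\le2n-1$, all of $e_1,\dots,e_{L-1}$ vanish. The rows are equally spaced, and $X$ is a row arrangement.

From now on, assume that $X$ has at least $2n$ rows.

**Step 2: A curve.** The $D$ orthonormal monomials span a subspace of codimension $r<n$ in the space of functions on $X$. So there is a nonzero polynomial $Q$ of degree less than $n$ such that $z^mQ(w)$ lies in this subspace. By (1), $z^mQ(w)$ is orthogonal to $z^aw^b$ for $0<a<m$ and $0\le b<n$. Therefore

$$z^mQ(w)=P(w)\quad\text{on }X\tag{5}$$

for a polynomial $P$ of degree less than $n$.

The trigonometric polynomial $|P|^2-|Q|^2$ has degree less than $n$ and at least $2n$ zeros on $\mathbb T$, so it vanishes identically. Thus $\varphi=P/Q$ is unimodular on $\mathbb T$. Let $\beta\in\mathbb Z$ be its order at $0$. The reflection $z\mapsto\bar z$ interchanges $P$ and $Q$, so we may assume that $\beta\ge0$. Write

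$$P=h\,w^\beta p,\qquad Q=hq,\qquad\varphi=w^\beta p/q,$$

where $h,p,q$ are polynomials, $p$ and $q$ are coprime, and $p(0)q(0)\ne0$. Since $|p|=|q|$ on $\mathbb T$, neither vanishes there. The identity $\overline{\varphi(1/\bar w)}=1/\varphi(w)$ shows that $\varphi$ grows like $w^\beta$ at infinity. Hence $p$ and $q$ have the same degree $\kappa$, and

$$\deg h+\beta+\kappa\le n-1.\tag{6}$$

Every sensor with $h(w_i)\ne0$ lies on the curve $z^m=\varphi(w)$.

**Step 3: A paraunitary matrix polynomial.** Put $v(z)=(1,z,\dots,z^{m-1})^{\mathrm T}$ and

$$S(w)=\frac1N\sum_i\frac{v(z_i)v(z_i)^*}{1-w\bar w_i}.$$

Expanding in geometric series and using (1), we obtain

$$S(w)=I+O(w^n)\ \text{ at }0,\qquad S(w)=O(w^{-n})\ \text{ at }\infty.\tag{7}$$

Let $J$ be the $N\times m$ matrix with rows $v(z_i)^*/\sqrt N$, and let $W=\operatorname{diag}(\bar w_i)$. Then $J^*J=I$ and $S=J^*(I-wW)^{-1}J$. For $A=(I-JJ^*)W$, the matrix determinant lemma gives

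$$\det(I-wA)=\det(I-wW)\,\det S(w).$$

The left side is a polynomial. By (7) at infinity, its degree is at most $N-mn=r<n$. Also, $\operatorname{trace}W^b=0$ for $0<b<n$, so $\det(I-wW)=1+O(w^n)$. By (7) at zero, the left side is $1+O(w^n)$. It is therefore identically $1$, and $A$ is nilpotent. Consequently

$$\Phi(w)=wJ^*W(I-wA)^{-1}J$$

is a matrix *polynomial*.

Put $Y=(I-wA)^{-1}J$. Since $J^*A=0$, we have $J^*Y=I$. Moreover $(I-wW)Y=J(I-\Phi)$. These identities give $S(I-\Phi)=I$, that is,

$$\Phi=I-S^{-1}.\tag{8}$$

Write $\partial=w\,d/dw$. We need four properties of $\Phi$.

i) $\Phi$ is divisible by $w^n$ and is unitary on $\mathbb T$.

ii) $\Phi(w_i)v(z_i)=v(z_i)$ for every sensor.

iii) If $h(w_i)\ne0$, then $v(z_i)^*(\partial\Phi)(w_i)\,v(z_i)=N$.

iv) $\Phi$ is not a scalar function times $I$.

Divisibility follows from (7) and (8). On $\mathbb T$, away from the poles of $S$, we have $S+S^*=I$. Thus $S$ is normal and $\Phi=-S^*S^{-1}$ is unitary. Continuity completes the proof of i).

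Near a row coordinate $w_0$, write

$$S(w)=\frac{E}{1-w/w_0}+S_0+O(w-w_0),\qquad E=\frac1N\sum_{i:\,w_i=w_0}v(z_i)v(z_i)^*.$$

The first two coefficients of the identity $(I-\Phi)S=I$ give

$$(I-\Phi(w_0))E=0,\qquad(\partial\Phi)(w_0)E+(I-\Phi(w_0))S_0=I.\tag{9}$$

The range of $E$ is spanned by the vectors $v(z_i)$ of the row, which proves ii).

If $h(w_0)\ne0$, the sensors in this row have distinct $z$-coordinates with the same $m$th power. Their vectors $v(z_i)$ are then orthogonal, so $Ev(z_i)=(m/N)v(z_i)$. By i) and ii), $v(z_i)^*(I-\Phi(w_0))=0$. Multiplying the second equation of (9) by $v(z_i)^*$ on the left and $v(z_i)$ on the right proves iii).

If $\Phi$ were scalar, each $E$ would be a nonzero multiple of $I$. Each row would then have $m$ sensors, and there would be $N/m<2n$ rows. This proves iv).

**Step 4: Diagonalization along the curve.** Index matrices from $0$. The $(a,a')$ entry of $S$ is $s_{a-a'}$, where $s_a(w)=N^{-1}\sum_iz_i^a/(1-w\bar w_i)$. For $0<a<m$,

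$$Qs_a-Ps_{a-m}=\frac1N\sum_iz_i^{a-m}\,\frac{z_i^mQ(w)-P(w)}{1-w\bar w_i}.$$

This is a polynomial by (5), and it tends to zero at infinity by (7). Hence $s_a=\varphi s_{a-m}$.

Suppose that $z^m=\varphi(w)\notin\{0,\infty\}$ and that $w$ is not a pole of $S$. Entry $a$ of $S(w)v(z)$ is

$$z^a\sum_{k=a-m+1}^{a}s_k(w)z^{-k}.$$

The sum is independent of $a$, because $s_az^{-a}=s_{a-m}z^{m-a}$. So $v(z)$ is an eigenvector of $S(w)$, and hence of $\Phi(w)$. Reading the eigenvalue from entry $0$ gives

$$\Phi(w)v(z)=\lambda(z,w)v(z),\qquad\lambda(z,w)=\sum_{a=0}^{m-1}\Phi_{0a}(w)z^a.\tag{10}$$

By continuity, (10) also holds on the curve when $w$ is a pole of $S$. In particular, $|\lambda|=1$ on

$$C=\{(z,w)\in\mathbb T^2:z^m=\varphi(w)\}.$$

**Step 5: The eigenvalues rotate at constant speed.** Near any point of $C$, regard $z$ as a holomorphic function of $w$, and let $\partial$ act along this branch. Differentiate (10), then multiply on the left by $v^*\Phi^*=\bar\lambda v^*$. The terms containing $\partial v$ cancel, leaving

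$$m\,\frac{\partial\lambda}{\lambda}=v^*\Phi^*(\partial\Phi)v\quad\text{on }C.\tag{11}$$

The right side is a Laurent polynomial in $z,w$ whose $z$-exponents lie strictly between $-m$ and $m$. Substituting $z^{-a}=z^{m-a}w^{-\beta}q/p$ for $0<a<m$, we get

$$p(w)\Big(m\,\frac{\partial\lambda}{\lambda}-N\Big)=\sum_{a=0}^{m-1}t_a(w)z^a\quad\text{on }C,\tag{12}$$

with Laurent polynomials $t_a$. We now bound their exponents.

Choose a narrow open sector from $0$ to $\infty$ that contains no zero of $pq$, and a holomorphic $m$th root $\zeta$ of $\varphi$ on it. Put $\omega=e^{j2\pi/m}$ and

$$\lambda_\ell(w)=\lambda(\omega^\ell\zeta(w),w),\qquad 0\le\ell<m.$$

On each branch, (12) extends from the unit arc to the sector. Discrete Fourier inversion gives

$$\frac{t_a\zeta^a}{p}=\frac1m\sum_{\ell=0}^{m-1}\omega^{-a\ell}\Big(m\,\frac{\partial\lambda_\ell}{\lambda_\ell}-N\Big).$$

At each end of the sector, $\lambda_\ell$ is a nonzero convergent Laurent series in $w^{1/m}$ or $w^{-1/m}$, with a finite principal part. Thus $\partial\lambda_\ell/\lambda_\ell$ has a finite limit at both ends, and $t_a\zeta^a/p$ is bounded there.

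At both ends, $|\zeta|$ is comparable to $|w|^{\beta/m}$. The quantity $|p|$ is comparable to $1$ at zero and to $|w|^\kappa$ at infinity. Every exponent $k$ occurring in $t_a$ therefore satisfies $0\le k+a\beta/m\le\kappa$. In particular, $-\beta\le k\le\kappa$. By (6),

$$T(z,w)=w^\beta h(w)\sum_{a=0}^{m-1}t_a(w)z^a$$

is a polynomial of degree less than $m$ in $z$ and less than $n$ in $w$.

This polynomial vanishes at every sensor. That is clear if $h(w_i)=0$. Otherwise the sensor lies on $C$, and ii) and iii) show that the right side of (11) equals $N$ there. Since the monomials of $T$ are orthonormal on $X$, we conclude that $T$ is the zero polynomial. Thus $m\,\partial\lambda_\ell=N\lambda_\ell$, and

$$\lambda_\ell(w)=c_\ell\,w^{N/m}\tag{13}$$

on the sector, with constants $c_\ell$.

**Step 6: The curve is straight.** Fourier inversion in (10) and (13) gives

$$\Phi_{0a}(w)\zeta(w)^a=d_aw^{N/m},\qquad d_a=\frac1m\sum_\ell\omega^{-a\ell}c_\ell.\tag{14}$$

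The vectors $v(\omega^\ell\zeta)$ form a basis, so by iv) the $c_\ell$ are not all equal. Hence $d_a\ne0$ for some $a\ge1$. For that $a$, the $m$th power of (14) is the polynomial identity

$$\Phi_{0a}^m\,w^{a\beta}p^a=d_a^m\,w^Nq^a.$$

Since $p$ is coprime to $wq$, it is constant. So $\kappa=0$ and $\varphi=cw^\beta$ with $|c|=1$.

Translate $X$ in the $z$-direction to make $c=1$, and apply the preceding steps to the translated arrangement. Now $C=\Gamma_\beta$, and we can take $\zeta=w^{\beta/m}$. Equation (14) becomes

$$\Phi_{0a}(w)=d_a\,w^{\,n+(r-a\beta)/m}.$$

As $\Phi$ is a polynomial divisible by $w^n$, we have $d_a=0$ unless $(r-a\beta)/m$ is a nonnegative integer. Hence $\lambda=w^n\Theta$ with $\Theta$ as in (2). Since some $d_a$ with $a\ge1$ is nonzero, $\beta\le r$.

**Step 7: Locating all the sensors.** Fix any sensor $(z_i,w_i)$, including one with $h(w_i)=0$. The $m$ points of $\Gamma_\beta$ with $w=w_i$ give a basis of eigenvectors of $\Phi(w_i)$. The polynomial $\lambda(\cdot,w_i)$ is nonconstant and has degree less than $m$. Therefore the eigenspace for the eigenvalue $1$ is spanned by at most $m-1$ vectors $v(z)$ with $(z,w_i)\in H(\beta,\Theta)$.

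By ii), this eigenspace contains $v(z_i)$. Any $m$ or fewer vectors $v(z)$ with distinct $z$ are linearly independent, so $(z_i,w_i)\in H(\beta,\Theta)$. Both $X$ and $H(\beta,\Theta)$ have $N$ distinct points, and hence they are equal. ■

In suitable integer coordinates, a helical arrangement is an $(N/g)\times g$ grid with translated lines. Thus the transformations of [1] generate all optimal arrangements in the range of Theorem 3(b), provided that the restrictions in [1] on the starting grid and the matrix are replaced by the conditions above.

For example, take $m=9$, $n=23$, $r=21$, and $\beta=3$. Then $\Theta=zw^2G(z^3/w)$, where $G$ has degree at most two and takes arbitrary unimodular values at the cube roots of unity. The arrangement consists of three closed lines, each with $76$ sensors, which can slide independently. Its size $228$ is not of the form $N_1N_2$ with $N_1\ge9$ and $N_2\ge23$, and it is too small for a superposition of two optimal arrangements.

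### B. Rigidity

For integers $\beta,\gamma$ with $\beta\gamma=r>0$, define the lattice

$$\Lambda_{\beta,\gamma}=\{(z,w)\in\mathbb T^2:\ z^m=w^\beta,\ z^\gamma w^n=1\}.$$

Let $\tau(r)$ be the number of positive divisors of $r$.

*Corollary 4:* If $0<r<\min(m,n)$, the optimal arrangements of $mn+r$ sensors are exactly the translates of the lattices $\Lambda_{\beta,\gamma}$ with $\beta\gamma=r$. They form exactly $2\tau(r)$ translation classes.

*Proof:* Since $m\nmid N$, there is no row arrangement. In (2), $r<m$ forces $\delta=0$, so $\Theta=cz^\gamma$ with $\beta\gamma=r$ and $|c|=1$. Thus $H(\beta,\Theta)$ is a coset of $\Lambda_{\beta,\gamma}$, and every positive factorization of $r$ occurs. Reflection changes $(\beta,\gamma)$ to $(-\beta,-\gamma)$. Theorem 3 gives the first assertion.

If $\Lambda_{\beta,\gamma}$ and $\Lambda_{\beta',\gamma'}$ are translates, they are equal. Their common dual lattice has index $N$ in $\mathbb Z^2$ and contains $(m,-\beta)$ and $(m,-\beta')$. So $N$ divides $m(\beta-\beta')$. Since $|m(\beta-\beta')|\le2mr<2N$ and $m\nmid N$, we get $\beta=\beta'$. ■

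In particular, with one redundant sensor there are just two optimal arrangements up to translation, and they are mirror images. Neither endpoint can be added to the range in Corollary 4. At $r=0$ and at $r=\min(m,n)$, translating rows or columns produces uncountably many classes.

### C. Curved Optimal Arrangements

Call an arrangement *ruled* if some monomial $z^aw^b$ with $(a,b)\ne(0,0)$ is constant on it. Row arrangements, helical arrangements, and translates of lattices are ruled.

Every grid with translated lines is also ruled, and integer matrices preserve this property. Indeed, suppose that the monomial with exponent $u\ne0$ is constant on $X$, and let $M$ be an integer matrix. There is a nonzero integer vector $k$ with $M^{\mathrm T}k=(\det M)u$, whether or not $M$ is singular. The monomial with exponent $k$ is then constant on the image of $X$. In particular, all generalized regular arrangements of [1] are ruled.

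The next construction uses level sets of Blaschke products, as in Clark's theory [13] and Szegő quadrature [14]. Algebraic varieties are used in a similar spirit to construct Fourier quasicrystals in [15].

*Theorem 5:* For all $m,n\ge2$, there are optimal arrangements of $N=(3m+1)\lceil n/2\rceil$ distinct sensors that are not ruled.

*Proof:* Put $t=\lceil n/2\rceil$, $K=3m+1$, and $(K_1,K_2,K_3)=(m,m,m+1)$. Let $\epsilon_1=e^{j\vartheta}$, $\epsilon_2=e^{-j\vartheta}$, and $\epsilon_3=1$, where $\cos\vartheta=-(m+1)/(2m)$. Then

$$\sum_kK_k\epsilon_k=0,\qquad\sum_k\epsilon_k=-\frac1m,\qquad\sum_kK_k\epsilon_k^2=\frac Km.\tag{15}$$

For $0<\rho<1$, define

$$B_k(s)=\frac{s-\rho\epsilon_k}{1-\rho\bar\epsilon_ks},\qquad Z=B_1B_2B_3,\qquad F=B_1^{K_1}B_2^{K_2}B_3^{K_3}.$$

Since $F$ is a Blaschke product of degree $K$, the equation $F=1$ has $K$ simple roots $s_0,\dots,s_{K-1}$, all on $\mathbb T$. Set

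$$X_\rho=\{(Z(s_\ell),w):\ w^t=s_\ell,\ 0\le\ell<K\}.$$

*Optimality.* The sum in (1) vanishes unless $t$ divides $b$. As $|b|<2t$, only $b\in\{0,\pm t\}$ remains. After conjugation, it suffices to show that

$$\sum_\ell Z(s_\ell)^as_\ell^{\,e}=0\quad\text{for }0\le a<m,\ e\in\{0,\pm1\},\ (a,e)\ne(0,0).\tag{16}$$

Consider the differential $Z^as^e\,dF/(F(F-1))$. It is regular at each pole of $B_k$, since $dF/(F(F-1))$ vanishes there to order $K_k-1\ge a$. It is regular at $0$, since $0<|F(0)|<1$ and

$$F'(0)/F(0)=(\rho-\rho^{-1})\sum_kK_k\bar\epsilon_k=0.$$

It is regular at $\infty$ for the same reason, using $F(1/s)=1/\overline{F(\bar s)}$. The residue theorem shows that the sum in (16) equals

$$\sum_kK_k\,Z(\rho\epsilon_k)^a(\rho\epsilon_k)^e,$$

where $Z^0=1$. This is zero for $a\ge1$ because $Z(\rho\epsilon_k)=0$. For $a=0$ and $e=\pm1$, it is zero by (15).

*No constant monomial.* A continuous argument of $B_k(e^{jy})$ is

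$$y+2\sum_{i\ge1}\frac{\rho^i}{i}\operatorname{Im}\big((\bar\epsilon_ke^{jy})^i\big),$$

which is real-analytic for $|\rho|<1$ and has positive derivative in $y$. By (15),

$$\arg Z=3y-\frac{2\rho}m\sin y+O(\rho^2),\qquad\arg F=Ky+\frac{K\rho^2}m\sin2y+O(\rho^3).$$

Label the roots $s_\ell=e^{jy_\ell(\rho)}$ by $\arg F=2\pi\ell$. Each $y_\ell$ is real-analytic on $(-1,1)$. With $\theta_\ell=2\pi\ell/K$,

$$y_\ell(\rho)=\theta_\ell-\frac{\rho^2}m\sin2\theta_\ell+O(\rho^3).$$

If $z^aw^b$ is constant on $X_\rho$, so is its $t$th power. Consequently

$$\psi(\rho)=at\big(\arg Z(s_1)-\arg Z(s_0)\big)+b(y_1-y_0)$$

lies in $2\pi\mathbb Z$. If $a\ne0$, the coefficient of $\rho$ in $\psi$ is $-(2at/m)\sin\theta_1$. If $a=0$ and $b\ne0$, the coefficient of $\rho^2$ is $-(b/m)\sin2\theta_1$. Both are nonzero because $K\ge7$.

Thus $\psi$ is analytic and nonconstant, so it lies in $2\pi\mathbb Z$ for only countably many $\rho$. There are countably many pairs $(a,b)$. Hence $X_\rho$ is ruled for at most countably many $\rho\in(0,1)$. ■

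For odd $n$, this size is below $2D$ exactly when $(m-1)(n-3)>4$. In that case $X_\rho$ is not a superposition of smaller optimal arrangements either. For instance, when $m=n=5$, we obtain optimal arrangements of $48$ sensors that are not translated lattices and do not arise from any construction in [1], [2].

### D. Open Question

Let $N_*(m,n)$ be the least size of an optimal arrangement that is not ruled. Theorems 3 and 5 give

$$mn+\max(m,n)\le N_*(m,n)\le(3m+1)\lceil n/2\rceil.$$

We do not know whether $N_*(m,n)\ge(1+c)mn$ for an absolute constant $c>0$. Our classification does not cover $N\ge mn+\max(m,n)$ or dimensions above two.

## V. Conclusions

For 2-D fields with $m\times n$ frequencies in white noise, row and helical arrangements account, up to symmetries, for all minimizers of the MSE with $mn\le N<mn+\max(m,n)$. When the number of redundant sensors is positive and below $\min(m,n)$, optimality forces a translated lattice, determined by a factorization of that number. With about $3mn/2$ sensors, there are optimal arrangements that do not come from transformed grids.
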